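# One Edge Suffices: A Short Proof of the Signalling Bounds in Parallel Bayesian Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public information about an uncertain network can either lower or raise the cost of selfish routing. Ferguson, Brown, and Marden bounded both effects for parallel networks with unit demand and polynomial latencies whose constant and linear coefficients are bounded away from zero. We prove their bounds in a few lines, with smaller constants that do not depend on the prior. Their sensitivity analysis is replaced by a comparison of two equilibria on a single edge. We also examine the two equality cases of their main theorem. As stated, both hold for a deterministic prior. For non-deterministic priors on at least two edges, the first can be approached but never attained, and the second can be attained exactly when some degree above one is allowed.

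## I. Introduction

Drivers often choose a route without knowing the condition of the roads. An operator who does know can influence their choices by deciding what to announce. Since drivers ignore the delay they impose on one another, an accurate announcement can leave them worse off. It is therefore useful to know how large the gain or loss can be.

Choosing the announcement is a problem of Bayesian persuasion [3], and it is computationally hard in general networks [4]. With affine latencies and known slopes, full revelation is optimal on single-commodity series-parallel networks [5]. Ferguson, Brown, and Marden [1] consider parallel networks with polynomial latencies in which every coefficient may be random. Their main theorem bounds the effect of a public signal by a multiple of the distance from the mean coefficient vector to the lower corner of its support. A companion theorem shows that signals cannot hurt when optimal tolls are in place.

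The argument in [1] rests on a Lipschitz estimate for the equilibrium cost. It differentiates the equilibrium conditions, reduces to a worst-case transfer of traffic between two edges, and invokes the absence of Braess's paradox. It then bounds the gradient and integrates along a segment, on which the cost need not be everywhere differentiable. The calculation is repeated for tolls. This is the only approach to these theorems that we know of, though we have not been able to consult the journal version [2].

Our proof of the main bound uses two elementary facts. First, given two unit flows, some edge used by the second carries at least as much traffic in the second as in the first. Second, the $\ell_1$ norm is linear on nonnegative vectors, so it commutes with expectation. No equilibrium is differentiated and no theorem on Braess's paradox is needed.

Comparing two flows on a well-chosen route is a standard device; see Milchtaich [6] and Cole, Lianeas, and Nikolova [7]. Kleer and Schäfer [8] give related bounds for multiplicative perturbations of the latencies. Our contribution is to show that the simplest case of this device, measured in the right norm, gives the signalling bounds directly.

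## II. Model

### A. Congestion Games

We use the model of [1], including its normalization to unit demand. There is a set $E$ of $n$ parallel edges and a set $\mathcal D\subset\mathbb Z_{\ge0}$ of $k$ degrees. A *flow* is a vector $f\ge0$ with $\sum_e f_e=1$. Coefficients $a\in\mathbb R_{\ge0}^{E\times\mathcal D}$ determine the edge latencies and the total latency,

$$\ell_e^a(x)=\sum_{d\in\mathcal D}a_{e,d}\,x^d,\qquad \mathcal L(f;a)=\sum_{e\in E}f_e\,\ell_e^a(f_e).$$

A flow $f$ is a *Nash flow* for $a$ if there is a number $\lambda(a)$ such that

$$\ell_e^a(f_e)\ge\lambda(a)\ \text{ for all } e,\quad\text{with equality if } f_e>0. \tag{1}$$

Any flow minimizing $\sum_e\int_0^{f_e}\ell_e^a(x)\,dx$ satisfies (1), so Nash flows exist [9]. Since demand is one, $\mathcal L(f;a)=\lambda(a)$. This value is the same for all Nash flows, as the proof of Lemma 1 shows when $a=b$.

### B. Information Signalling

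The coefficient vector $\alpha$ is drawn from a prior $\mu_0$ with finite mean $\bar\alpha$. Let $\check\alpha$ and $\hat\alpha$ be the coordinatewise infimum and supremum of its support, and put

$$\delta=\bar\alpha-\check\alpha\ge0.$$

Then $\delta=0$ exactly when the prior is deterministic. We keep the standing assumption of [1].

**Assumption 1.** We have $0,1\in\mathcal D$, and $\check\alpha_{e,0},\check\alpha_{e,1}>0$ for every $e\in E$.

The constants in [1] are built from

$$\rho_0^-=\min_e\check\alpha_{e,0},\qquad \rho_1^-=\min_e\check\alpha_{e,1},\qquad \rho^+=\max_e\sum_{d\in\mathcal D}(d+1)\hat\alpha_{e,d},$$

where $\rho^+=\infty$ if the support is unbounded.

A *signalling policy* $\pi$ is a finite measurable partition of the support, and all users learn which cell contains $\alpha$. We ignore cells of probability zero and write $\emptyset$ for the policy that reveals nothing. The posterior mean $X=\mathbb E[\alpha\mid\text{signal}]$ satisfies

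$$X\ge\check\alpha,\qquad \mathbb E X=\bar\alpha. \tag{2}$$

In a *Bayes–Nash flow*, each user picks an edge for each signal so as to minimize expected latency. This minimization separates over the signals. Latencies are linear in $\alpha$, so the expected latency function of edge $e$ given the signal is $\ell_e^X$. After each signal the users therefore form a Nash flow for $X$, with conditional expected total latency $\lambda(X)$. This reduction is also the starting point of [1]. The *benefit* of $\pi$, meaning the expected total latency it saves relative to $\emptyset$, is thus

$$\mathbf B(\pi;\mu_0)=\lambda(\bar\alpha)-\mathbb E\,\lambda(X). \tag{3}$$

### C. Illustrative Example

We adapt [5, Example 4]. Two edges each have latency $1+x+x^2$, and a fair coin selects one of them to suffer an additional delay of $2$. Uninformed users expect $2+x+x^2$ on both edges, so they split evenly and pay $11/4$. Informed users all take the unaffected edge and pay $3$. Revealing the coin has benefit $-1/4$.

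### D. Summary of Contributions

Section III proves Theorem 1 of [1] with improved constants, and Section IV does the same for Theorem 2 of [1]. Both proofs are complete in the main text. The appendix answers a further question, namely when the equality cases can hold for a non-deterministic prior.

## III. Signalling Alone

Statements (6)–(8) below make up Theorem 1 of [1]. The bounds (4) and (5) are stronger than (6).

**Theorem 1.** *Consider a parallel Bayesian congestion game with unit demand that satisfies Assumption 1. For every prior $\mu_0$ and policy $\pi$,*

$$-\|\delta\|_1\le\mathbf B(\pi;\mu_0)\le\max_e\sum_{d\in\mathcal D}\delta_{e,d}. \tag{4}$$

*Consequently,*

$$-\sqrt{nk}\,\|\delta\|_2\le\mathbf B(\pi;\mu_0)\le\sqrt k\,\|\delta\|_2, \tag{5}$$

*and*

$$|\mathbf B(\pi;\mu_0)|\le\Theta\|\delta\|_2,\qquad \Theta=k+\frac{\rho^+-\rho_0^-}{2\rho_1^-}(n+k-1). \tag{6}$$

*Moreover, each of the following equalities holds for some prior, possibly deterministic, and every $\pi\ne\emptyset$:*

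$$\mathbf B(\pi;\mu_0)=\sqrt k\,\|\delta\|_2, \tag{7}$$

$$\mathbf B(\pi;\mu_0)=-\|\delta\|_2. \tag{8}$$

We will show that the expected costs with and without the signal both lie between $\lambda(\check\alpha)$ and $\lambda(\check\alpha)+\|\delta\|_1$. One lemma is needed. Write $z^+=\max\{z,0\}$.

**Lemma 1.** *For all $a,b\in\mathbb R_{\ge0}^{E\times\mathcal D}$,*

$$\lambda(a)-\lambda(b)\le\max_e\sum_{d\in\mathcal D}(a_{e,d}-b_{e,d})^+.$$

*Proof.* Let $f$ and $g$ be Nash flows for $a$ and $b$. Both have mass one, so some edge with $g_e>0$ has $f_e\le g_e$. On this edge, (1) gives

$$\lambda(a)\le\ell_e^a(f_e)\le\ell_e^a(g_e)=\lambda(b)+\sum_d(a_{e,d}-b_{e,d})\,g_e^d.$$

Since $0<g_e\le1$, the claim follows. ∎

*Proof of Theorem 1.* For $a\ge\check\alpha$, put $h(a)=\lambda(a)-\lambda(\check\alpha)$. Applying Lemma 1 in both orders gives

$$0\le h(a)\le\max_e\sum_d(a_{e,d}-\check\alpha_{e,d})\le\sum_{e,d}(a_{e,d}-\check\alpha_{e,d}).$$

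The last expression is affine in $a$, so (2) yields

$$0\le\mathbb E\,h(X)\le\|\delta\|_1,\qquad 0\le h(\bar\alpha)\le\max_e\sum_d\delta_{e,d}. \tag{9}$$

By (3), $\mathbf B=h(\bar\alpha)-\mathbb E\,h(X)$. This proves (4), and Cauchy–Schwarz gives (5).

For any edge $e$, we have $\rho^+\ge\hat\alpha_{e,0}+2\hat\alpha_{e,1}\ge\rho_0^-+2\rho_1^-$. Hence $\Theta\ge n+2k-1\ge n+k\ge\sqrt{nk}$, and (6) follows. Finally, a deterministic prior has $\mathbf B=0$ and $\delta=0$, so it satisfies (7) and (8). ∎

The last step proves the equalities as they are stated in [1], but their purpose is to show that signals can have large effects. The next result, proved in the appendix, supplies such examples. It also shows that a deterministic prior is the only possible witness for (7), and for (8) in the affine case.

**Proposition 1.** *Fix $n\ge2$ and $\mathcal D\supseteq\{0,1\}$. For non-deterministic priors satisfying Assumption 1, let $R=\mathbf B(\pi;\mu_0)/\|\delta\|_2$.*

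*(a) We always have $R<\sqrt k$. Every value in $(0,\sqrt k)$ is attained by a two-point prior under its only policy $\pi\ne\emptyset$.*

*(b) If $\mathcal D$ contains a degree $d\ge2$, every value in $(-\sqrt k,0)$ is attained in the same way. In particular, (8) holds with $\delta\ne0$.*

*(c) If $\mathcal D=\{0,1\}$, we always have $R\ge-\sqrt3/2$.*

## IV. Signalling & Incentives

Now let the operator add a signal-dependent toll to each edge. Tolls affect the users' choices but are not counted in the total latency. When the posterior mean is $a$, the mechanism $T^\star$ of [1] takes a flow $x$ minimizing $\mathcal L(\cdot\,;a)$ and charges $\tau_e=\sum_d d\,a_{e,d}\,x_e^d$. These are the classical marginal-cost tolls [9]. For completeness, we include the usual proof that they induce $x$.

**Proposition 2.** *Under Assumption 1, $x$ is the unique Nash flow for the costs $c_e=\ell_e^a+\tau_e$.*

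*Proof.* The $e$th partial derivative of $\mathcal L(\cdot\,;a)$ at $x$ is $c_e(x_e)$. By optimality, every edge used by $x$ minimizes this quantity, so $x$ is a Nash flow. Suppose $f\ne x$ is another, and choose edges with $f_e>x_e$ and $f_j<x_j$. The costs are strictly increasing, so

$$c_e(x_e)<c_e(f_e)\le c_j(f_j)<c_j(x_j)\le c_e(x_e),$$

a contradiction. ∎

Write $\mathcal L^\star(a)=\min_f\mathcal L(f;a)$. When $T^\star$ is used both with and without the signal, the benefit is therefore

$$\mathbf B(\pi;\mu_0,T^\star)=\mathcal L^\star(\bar\alpha)-\mathbb E\,\mathcal L^\star(X).$$

**Theorem 2.** *In the setting of Theorem 1, every prior and policy satisfy*

$$0\le\mathbf B(\pi;\mu_0,T^\star)\le\max_e\sum_{d\in\mathcal D}\delta_{e,d}\le\sqrt k\,\|\delta\|_2\le\Xi\|\delta\|_2,$$

*where $\Xi=k+\frac{\rho^+-\rho_0^-}{4\rho_1^-}\big(n+\sum_{d\in\mathcal D\setminus\{0\}}(d+1)^d\big)$ is the constant in Theorem 2 of [1].*

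The lower bound is the familiar fact that information cannot hurt a single decision maker [10].

*Proof.* As a minimum of nondecreasing linear functions, $\mathcal L^\star$ is nondecreasing and concave. Jensen's inequality gives the lower bound. Next, let $g$ be an optimal flow for $\check\alpha$. Since $\mathcal L^\star(X)\ge\mathcal L^\star(\check\alpha)$,

$$\mathbf B(\pi;\mu_0,T^\star)\le\mathcal L(g;\bar\alpha)-\mathcal L(g;\check\alpha)=\sum_e g_e\sum_d\delta_{e,d}\,g_e^d\le\max_e\sum_d\delta_{e,d}.$$

Cauchy–Schwarz and $\Xi\ge k\ge\sqrt k$ finish the proof. ∎

## V. Numerical Example

In the game of Section II-C, $\delta$ has two nonzero entries, one on each edge and both equal to $1$. The constants of [1] are $\Theta=17$ and $\Xi=103/4$. With tolls, uninformed users still split evenly. Informed users put $7/10$ of the traffic on the unaffected edge, for a total latency of $51/20$.

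| | Benefit of revealing the coin | Bounds of [1] | Theorems 1 and 2 |
|---|---|---|---|
| No tolls | $-1/4$ | $[-17\sqrt2,\ 17\sqrt2]$ | $[-2,\ 1]$ |
| Tolls $T^\star$ | $1/5$ | $[0,\ 103\sqrt2/4]$ | $[0,\ 1]$ |

## VI. Conclusion

The main bound of [1] follows from comparing two equilibria on one edge and taking the expectation of an affine function. The tolled bound follows from concavity and one trial flow. In both cases the upper constant improves to $\sqrt{|\mathcal D|}$, which is best possible without tolls when there are at least two edges. We have not determined the best lower constant in (5) for a given number of edges and set of degrees.

## Appendix

We prove Proposition 1 in three steps. The examples use two edges and a rare shock. To our recollection, Ferguson, Brown, and Marden also use examples of this kind, and we do not claim the idea.

*Strict inequality in (a).* Suppose $\mathbf B=\sqrt k\,\|\delta\|_2>0$. By (9) and Cauchy–Schwarz, $h(X)=0$ after every signal. Let $f$ and $g$ be Nash flows for $X$ and $\check\alpha$. If some edge had $f_e>g_e$, Assumption 1 would give

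$$\lambda(X)=\ell_e^X(f_e)>\ell_e^{\check\alpha}(g_e)\ge\lambda(\check\alpha),$$

contrary to $h(X)=0$. So $f=g$ after every signal. Averaging (1) over the signals shows that $g$ is a Nash flow for $\bar\alpha$, with $\lambda(\bar\alpha)=\mathbb E\,\lambda(X)$. Then $\mathbf B=0$, a contradiction.

*Examples for (a) and (b).* Let $q(x)=\sum_{d\in\mathcal D}x^d$, and give edge 1 the latency $1+Nx+t\,q(x)$, where $N\ge1$. Edge 2 has a fixed latency $\ell_2$, chosen below. Any further edges have latency $\ell_2(1)+1+x$ and are never used. Let $\phi(t)$ be the equilibrium latency at parameter $t$ minus its value at $t=0$.

Let $t=T>0$ with probability $p\in(0,1)$, and $t=0$ otherwise. The only informative policy reveals $t$. We have $\|\delta\|_2=pT\sqrt k$ and $\mathbf B=\phi(pT)-p\,\phi(T)$, so

$$R=\frac1{\sqrt k}\left(\frac{\phi(pT)}{pT}-\frac{\phi(T)}{T}\right). \tag{10}$$

Lemma 1 shows that $\phi$ is continuous. With the other parameters fixed, $R$ is therefore continuous in $p$ and tends to $0$ as $p\to1$. By the intermediate value theorem, it suffices to find examples with $R$ arbitrarily close to $\sqrt k$ for (a), and to $-\sqrt k$ for (b).

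For (a), take $N=1$, $\ell_2(x)=3+x$, and $T=1/(kp)$. At $t=0$ and at $t=1/k$, all traffic uses edge 1, with latencies $2$ and $3$ respectively. Thus $\phi(pT)=1$, while $\phi(T)\le\ell_2(1)-2=2$. By (10), $R\ge(1-2p)\sqrt k$, which tends to $\sqrt k$ as $p\to0$.

For (b), take $T=1$ and $\ell_2(x)=1+N+x+Mx^d$, where $M>0$ and $d\in\mathcal D$ is at least $2$. The equilibrium latency at $t=0$ is $1+N$. For $0<t\le1$, neither edge can carry all the traffic at equilibrium, so the flow $y$ on edge 2 satisfies

$$\phi(t)=y+My^d=t\,q(1-y)-Ny.$$

In particular, $Ny\le kt$ and $My^d\le kt$. Since $d\ge2$, the first inequality gives $\limsup_{t\to0}\phi(t)/t\le k/N$ for fixed $M$ and $N$. For $t=1$ and fixed $N$, the second gives $y\to0$ as $M\to\infty$, and hence $\phi(1)\to q(1)=k$. Choosing $N$ large, then $M$ large, then $p$ small makes (10) arbitrarily close to $-\sqrt k$.

*Proof of (c).* Let $f$ and $g$ be Nash flows for $X$ and $\bar\alpha$, and let $S=\{e:g_e>0\}$. Put

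$$Y=\lambda(X)-\lambda(\bar\alpha),\qquad u_e=X_{e,0}-\bar\alpha_{e,0},\qquad s_e=X_{e,1}-\bar\alpha_{e,1}.$$

Then $\mathbb EY=-\mathbf B$, and $u_e$ and $s_e$ have mean zero. Since $(X-\bar\alpha)^+\le X-\check\alpha$ coordinatewise, we also have $\mathbb E[u_e^+]\le\delta_{e,0}$ and $\mathbb E[s_e^+]\le\delta_{e,1}$. For $e\in S$, (1) gives $Y\le\ell_e^X(f_e)-\ell_e^{\bar\alpha}(g_e)$, which can be written in two ways:

$$Y\le u_e+s_ef_e+\bar\alpha_{e,1}(f_e-g_e), \tag{11}$$

$$Y\le u_e+s_eg_e+X_{e,1}(f_e-g_e). \tag{12}$$

We have $\sum_{e\in S}(f_e-g_e)\le0$. The final terms can therefore be dropped whenever we average over $S$ with weights inversely proportional to the coefficients of $f_e-g_e$.

Choose $j\in S$ maximizing $\delta_{j,1}$. Averaging (11) with the deterministic weights $w_e\propto1/\bar\alpha_{e,1}$ gives $Y\le\sum_{e\in S}w_e(u_e+s_e^+)$. Hence

$$\mathbb EY\le\delta_{j,1}. \tag{13}$$

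Now average again, using (12) for $j$ and (11) for the other edges of $S$. Put $C=\sum_{e\in S\setminus\{j\}}1/\bar\alpha_{e,1}$. Edge $j$ receives weight $v=1/(1+CX_{j,1})$, and each other edge receives weight at most $1/(C\bar\alpha_{e,1})$. The weight $v$ is nonincreasing in $s_j$ and equals $w_j$ at $s_j=0$, so $vs_j\le w_js_j$. Therefore

$$Y\le u_j^++w_jg_js_j+\sum_{e\in S\setminus\{j\}}\frac{u_e^++s_e^+}{C\bar\alpha_{e,1}}.$$

The middle term has mean zero. The last sum is either empty or a convex combination with deterministic weights. Thus, for some edge $e\ne j$,

$$\mathbb EY\le\delta_{j,0}+\delta_{e,0}+\delta_{e,1}. \tag{14}$$

Adding three times (13) to (14) and applying Cauchy–Schwarz gives

$$-4\mathbf B\le3\delta_{j,1}+\delta_{j,0}+\delta_{e,0}+\delta_{e,1}\le\sqrt{12}\,\|\delta\|_2.$$

Hence $R\ge-\sqrt3/2$. ∎
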